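# A SHORT PROOF OF BARAUD'S RISK BOUND FOR REGRESSION ON A RANDOM DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the risk bound obtained by Baraud (2002) for a truncated penalized least-squares estimator on a random design. It covers Gaussian errors and errors with finitely many moments, with the original penalties, and the design points need not be identically distributed. No fixed-design oracle inequality and no concentration theorem is quoted. The two alternative assumptions on the models are replaced by a single weaker one. We also correct the remainder term, which as printed is too small once the norm of the regression function reaches the truncation level.

**Mathematics Subject Classification.** 62G08, 60E15.

*Keywords and phrases:* Model selection, random design, least squares, oracle inequality, exchangeable pairs.

## Introduction

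Suppose that we observe the pairs $(X_i,Y_i)$, where

$$Y_i=s(X_i)+\xi_i,\qquad i=1,\dots,n. \tag{1}$$

The design points $X_i\in\mathcal A\subset\mathbb R^k$ are independent, and $\mu$ is the average of their distributions. The errors $\xi_i$ are i.i.d., centered and independent of the design, with known variance $\sigma^2>0$. The unknown function $s$ lies in $\mathbb L^2(\mathcal A,\nu)$ for a given measure $\nu$, and the loss is measured by the norm $\|\cdot\|_\nu$ of this space. We write $|\cdot|$ for the Euclidean norm. On $\mathbb R^n$ we also use $\|\cdot\|_n=n^{-1/2}|\cdot|$ and its inner product $\langle\cdot,\cdot\rangle_n$. Inside these, a function stands for the vector of its values at the design points.

Let $\{S_m,\ m\in\mathcal M_n\}$ be linear spaces of functions, called models, with dimensions $D_m$. The penalized least-squares estimator $\tilde s\in S_{\hat m}$ is characterized by

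$$\|Y-\tilde s\|_n^2+\operatorname{pen}(\hat m)\le\|Y-t\|_n^2+\operatorname{pen}(m)\qquad\text{for all }m\in\mathcal M_n,\ t\in S_m, \tag{2}$$

with ties broken in any measurable way. Baraud [2] studies its truncation

$$\tilde s_*=\tilde s\,\mathbb 1\{\|\tilde s\|_\nu\le k_n\},\qquad k_n=2\exp(\ln^2n). \tag{3}$$

His main theorem bounds the risk of $\tilde s_*$ by the best trade-off between approximation error and penalty, up to a constant and a remainder.

The proof in [2] imports two fixed-design theorems. That of Baraud [1] rests on a moment inequality for empirical processes, and that of Birgé and Massart [3] on Gaussian concentration. The norms $\|\cdot\|_n$ and $\|\cdot\|_\nu$ are then compared by applying Bernstein's inequality to each entry of a Gram matrix, with a separate computation for each of two assumptions on the models. Later work has shortened parts of this route. Cohen, Davenport and Leviatan [6] compare the norms through the matrix Chernoff inequality [12]; see also Comte and Genon-Catalot [7] for model selection. Giraud [8] (Chap. 2) gives a streamlined proof of the Gaussian fixed-design theorem. Boucheron *et al.* [4] derive moment inequalities for empirical processes from a general theory of $\phi$-entropies.

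Our proof uses none of these results. An algebraic inequality, the same for both kinds of errors, reduces the problem to two estimates: one for the length of a projection of the noise, and one for the smallest eigenvalue of the Gram matrix. Apart from a $\chi^2$ Laplace transform in the Gaussian case, both come from exchanging one variable with an independent copy. The truncation is handled by the triangle inequality alone.

Several devices are borrowed, although we prove all that we use.

- Enlarging every model by one common line is the device of [8].
- The inequality of Efron–Stein and Steele [11] is proved by the telescoping argument behind Lemma 2.3 of Chatterjee [5].
- Applying that inequality to a power of a positive part appears in [4] (Lem. 3), within an induction on moments. We close the estimate in one step, by an argument familiar from the use of Poincaré inequalities since Gromov and Milman [9], and obtain the required power of the dimension from the diagonal of the projector.
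- The eigenvalue estimate specializes the exchangeable-pair argument and the trace inequality of Mackey *et al.* [10] (Lem. 3.4 and Th. 4.1). A suitable centering removes their differential inequality.

One reservation is needed. The inequality printed in [2] is false when $\|s\|_\nu=k_n$, so it cannot be proved for all $s$. We prove it for $\|s\|_\nu\le k_n/2$, and the same proof works up to $(1-\eta)k_n$ for any fixed $\eta>0$. For arbitrary $s$ we prove a corrected bound, which is stronger than the one that the argument of [2] yields.

Section 1 contains the theorem and its comparison with the printed statement. Section 2 deduces it from two propositions, which are proved in Section 3.

## 1. Presentation of the results

### 1.1. The main assumptions

We keep the basic assumption of [2].

$(\mathrm H_{\mathrm{Bas}})$: The measure $\mu$ has a density with respect to $\nu$ with values in $[h_0,h_1]\subset(0,\infty)$. There are finitely many models. Each is a nonzero subspace of a space $\mathcal S_n\subset\mathbb L^2(\mathcal A,\nu)\cap\mathbb L^\infty(\mathcal A,\nu)$ of dimension $N_n<n$.

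The errors and the penalty fall under one of the two settings of [2], in which $\theta>0$ is arbitrary.

**(K1):** For some $a_0>0$ and $p>2(2+a_0)$, the moment $\tau_p=\mathbb E|\xi_1|^p$ is finite, and

$$\operatorname{pen}(m)=(1+\theta)\frac{\sigma^2D_m}{n},\qquad \Sigma_n=\sum_{m\in\mathcal M_n}D_m^{-a_0}.$$

**(K2):** The errors are Gaussian and, for given numbers $L_m\ge0$,

$$\operatorname{pen}(m)=(1+\theta)\big(1+\sqrt{2L_m}\big)^2\frac{\sigma^2D_m}{n},\qquad \Sigma_n=\sum_{m\in\mathcal M_n}e^{-L_mD_m}.$$

Our only assumption on the structure of $\mathcal S_n$ is the following.

$(\mathrm H_\infty)$: Every $t\in\mathcal S_n$ satisfies $\|t\|_\infty^2\le(n/\ln^3n)\,\|t\|_\nu^2$.

In [2], one of the next two conditions is required instead, for some $K\ge1$.

- $(\mathrm H_{\mathrm{Con}})$, with $K^2N_n^2\le n/\ln^3n$: every $t\in\mathcal S_n$ satisfies $\|t\|_\infty^2\le K^2N_n\|t\|_\nu^2$.
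- $(\mathrm H_{\mathrm{Loc}})$, with $K^3N_n\le n/\ln^3n$: the space $\mathcal S_n$ has a $\nu$-orthonormal basis $(\varphi_\lambda)$ such that $\|\varphi_\lambda\|_\infty^2\le KN_n$ and, for each $\lambda$, at most $K$ of the products $\varphi_\lambda\varphi_{\lambda'}$ are nonzero.

Each implies $(\mathrm H_\infty)$. This is immediate for the first. Under the second, at most $K$ basis functions are nonzero at any point. Hence $\sum_\lambda\varphi_\lambda^2\le K^2N_n\le n/\ln^3n$, and the Cauchy–Schwarz inequality gives $(\mathrm H_\infty)$.

### 1.2. The main theorem

**Theorem 1.1.** *Assume $(\mathrm H_{\mathrm{Bas}})$, $(\mathrm H_\infty)$ and either* (K1) *or* (K2). *Put $v=\tau_p\sigma^{2-p}$ under* (K1) *and $v=\sigma^2$ under* (K2). *Then, for every $s\in\mathbb L^2(\mathcal A,\nu)$,*

$$\mathbb E\|s-\tilde s_*\|_\nu^2\le C\left[\inf_{m\in\mathcal M_n}\Big(\inf_{t\in S_m}\|s-t\|_\nu^2+\operatorname{pen}(m)\Big)+\varepsilon_n^*(s)\right], \tag{4}$$

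*where*

$$\varepsilon_n^*(s)=\frac{v\Sigma_n}{n}+e^{-2\ln^2n}+\|s\|_\nu^2\,\mathbb 1\{\|s\|_\nu>k_n/2\}.$$

*Here $C$ is a function of $h_0,h_1,\theta$ and, under* (K1), *of $p$.*

Theorem 1.1 of [2] asserts (4) with the remainder

$$\varepsilon_n(s)=\frac{\Sigma_n}{n}+\big(\|s\|_\nu^2+1\big)e^{-2\ln^2n}.$$

For $\|s\|_\nu\le k_n/2$, this follows from our statement by absorbing $v$ into the constant. The comments below explain the differences and are not used in the proof.

*Large values of $\|s\|_\nu$.* Take a uniform design on $[0,1]$, $\nu=\mu$, standard Gaussian errors, and the constants as the only model. If $s\equiv k_n$, then $\tilde s=k_n+n^{-1}\sum_i\xi_i$ is truncated to zero with probability at least $1/2$. The risk is therefore at least $k_n^2/2$, whereas the printed bound stays bounded as $n\to\infty$.

The discrepancy arises in the estimate of $\mathbb E_2$ in [2] (Sect. 4), where a factor $\|s\|_\nu^2$ is not carried through to the conclusion. With that factor restored, the argument gives $\varepsilon_n(s)$ with $\|s\|_\nu^4$ in place of $\|s\|_\nu^2$. This version follows from (4) for every $s$, because

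$$\|s\|_\nu^2\,\mathbb 1\{\|s\|_\nu>k_n/2\}\le\|s\|_\nu^4\,e^{-2\ln^2n}.$$

*The consequences drawn in [2].* The oracle-type inequality and the rates over Besov balls involve only functions with $\|s\|_\nu^2\le K'\sigma^2e^{2\ln^2n}/n$ for some constant $K'$. For these functions the indicator vanishes as soon as $n\ge K'\sigma^2$. Thus $\varepsilon_n^*(s)\le C(K',\sigma,v)\,\varepsilon_n(s)$ for all $n$, and these consequences are unaffected.

*The role of $\sigma$.* The constants in the proof of [2] depend on $\sigma$, although its statement does not list this parameter. The factor $v$ displays the dependence, which cannot in general be dropped. To see this, split $n=N^2$ distinct deterministic design points into $N$ equal blocks and let $\nu=\mu$. Take as models the $N$ lines spanned by the indicators of the blocks, and assume (K2) with $L_m=0$, $\sigma^2=N$ and $s=0$. Then $N\|\tilde s\|_\nu^2$ is the maximum of $N$ independent $\chi^2_1$ variables. The risk is of order $(\ln N)/N$, while $\operatorname{pen}(m)+\varepsilon_n(0)$ is of order $1/N$.

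## 2. Proof of Theorem 1.1

We need one estimate for the noise vector $\xi=(\xi_1,\dots,\xi_n)$ and one for the design.

**Proposition 2.1.** *Let $\kappa>1$ and $D\ge1$, and let $P$ be a deterministic orthogonal projector of $\mathbb R^n$ of rank at most $D$.*

*(i) If $p>2$ and $\tau_p<\infty$, then*

$$\mathbb E\big(|P\xi|^2-\kappa\sigma^2D\big)_+\le C(\kappa,p)\,\tau_p\sigma^{2-p}D^{2-p/2}.$$

*(ii) If the errors are Gaussian and $L\ge0$, then*

$$\mathbb E\big(|P\xi|^2-\kappa(1+\sqrt{2L})^2\sigma^2D\big)_+\le C(\kappa)\,\sigma^2e^{-LD}.$$

**Proposition 2.2.** *Let $\beta>0$ be such that $\|t\|_\infty^2\le n\beta\|t\|_\mu^2$ for all $t\in\mathcal S_n$. Let $\Omega$ be the event that $\|t\|_\mu^2\le4\|t\|_n^2$ for all $t\in\mathcal S_n$. Then*

$$\mathbb P(\Omega^c)\le N_n\,e^{-1/(12\beta)}.$$

To prove the theorem, fix $m\in\mathcal M_n$ and $t\in S_m$, and put $u=\tilde s-t\in\mathcal S_n$.

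**Reduction to the empirical norm.** If $\|s\|_\nu>k_n/2$, then $\|s-\tilde s_*\|_\nu\le3\|s\|_\nu$ and (4) holds. So let $\|s\|_\nu\le k_n/2$. The truncation then cannot increase the loss, since $\|\tilde s\|_\nu>k_n$ forces $\|s-\tilde s\|_\nu>k_n/2\ge\|s\|_\nu$. Hence

$$\|s-\tilde s_*\|_\nu\le\min\{\|s-\tilde s\|_\nu,\ 3k_n/2\}. \tag{5}$$

We use the first bound on $\Omega$, where $\|u\|_\nu^2\le4h_0^{-1}\|u\|_n^2$, and the second on $\Omega^c$. This gives

$$\mathbb E\|s-\tilde s_*\|_\nu^2\le2\|s-t\|_\nu^2+8h_0^{-1}\,\mathbb E\|u\|_n^2+9e^{2\ln^2n}\,\mathbb P(\Omega^c). \tag{6}$$

Proposition 2.2 applies with $\beta=1/(h_0\ln^3n)$, so the last term is at most

$$9n\exp\big(2\ln^2n-h_0\ln^3n/12\big)\le C(h_0)\,e^{-2\ln^2n}.$$

**Upper bound for $\mathbb E\|u\|_n^2$.** We work in $\mathbb R^n$. Let $Q$ be the orthogonal projector onto $\mathbb Rt$. For $m'\in\mathcal M_n$, let $P_{m'}$ be the orthogonal projector onto $(S_{m'}+\mathbb Rt)\cap t^\perp$. These projectors depend on the design only, and their ranks are at most $1$ and $D_{m'}$ respectively. Since $u=Qu+P_{\hat m}u$, expanding (2) gives

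$$\|u\|_n^2\le2\langle s-t+Q\xi,u\rangle_n+2\langle P_{\hat m}\xi,u\rangle_n+\operatorname{pen}(m)-\operatorname{pen}(\hat m).$$

Put $\kappa=\sqrt{1+\theta}$ and $\delta=(1-1/\kappa)/2$. We use $2\langle a,u\rangle_n\le c^{-1}\|a\|_n^2+c\|u\|_n^2$, with $c=\delta$ for the first product and $c=1/\kappa$ for the second, and get

$$\delta\|u\|_n^2\le\delta^{-1}\|s-t+Q\xi\|_n^2+\operatorname{pen}(m)+\sum_{m'\in\mathcal M_n}\big(\kappa\|P_{m'}\xi\|_n^2-\operatorname{pen}(m')\big)_+. \tag{7}$$

As the errors are centered and independent of the design,

$$\mathbb E\|s-t+Q\xi\|_n^2\le\|s-t\|_\mu^2+\sigma^2/n\le h_1\|s-t\|_\nu^2+\operatorname{pen}(m).$$

Since $1+\theta=\kappa^2$, each term of the sum in (7) is $\kappa/n$ times one of the positive parts in Proposition 2.1. We apply that proposition conditionally on the design, noting that $2-p/2\le-a_0$ under (K1). In both settings the sum has expectation at most $Cv\Sigma_n/n$. Therefore

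$$\mathbb E\|u\|_n^2\le C\big[\|s-t\|_\nu^2+\operatorname{pen}(m)+v\Sigma_n/n\big].$$

Inserting this in (6) and taking the infimum over $t$ and $m$ proves (4). $\square$

*Remark.* If $\|s\|_\nu\le(1-\eta)k_n$ with $0<\eta<1$, then (5) holds with right-hand side $\min\{\eta^{-1}\|s-\tilde s\|_\nu,\,2k_n\}$. So the threshold $k_n/2$ in the theorem may be replaced by $(1-\eta)k_n$, with $C$ depending also on $\eta$. The first example of Section 1.2 excludes $\eta=0$.

## 3. Proofs of Propositions 2.1 and 2.2

Both proofs use the same symmetry. Let $W=(W_1,\dots,W_n)$ have independent coordinates, and let $W'$ be an independent copy of $W$. For a function $F$ of $(W,W')$, let $F^{(i)}$ be its value after $W_i$ and $W_i'$ are exchanged. The exchange preserves the joint distribution. Hence, whenever $FH$ is integrable,

$$F^{(i)}=-F\quad\Longrightarrow\quad\mathbb E[FH]=\tfrac12\,\mathbb E\big[F\,(H-H^{(i)})\big]. \tag{8}$$

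### 3.1. Proof of Proposition 2.1

By scaling we may take $\sigma=1$. Put $Z=|P\xi|$, so that $\mathbb EZ^2=\sum_iP_{ii}\le D$.

#### 3.1.1. Proof of (i)

We first derive the Efron–Stein inequality from (8), with $W=\xi$. Let $f=f(\xi)$ be square integrable, and put $f_i=f(\xi_1',\dots,\xi_i',\xi_{i+1},\dots,\xi_n)$. The difference $f_{i-1}-f_i$ changes sign under the $i$-th exchange and has the same distribution as $f-f^{(i)}$. By (8) and the Cauchy–Schwarz inequality,

$$\operatorname{Var}f=\sum_i\mathbb E\big[(f_{i-1}-f_i)f\big]\le\frac12\sum_i\mathbb E\big(f-f^{(i)}\big)^2=\sum_i\mathbb E\big(f-f^{(i)}\big)_+^2. \tag{9}$$

We apply this to $f=T^{p/2}$, where $T=(Z-r\sqrt D)_+$ and $r=\kappa^{1/4}$. Note that $\mathbb ET^p<\infty$. Markov's inequality gives $\mathbb P(f>0)\le r^{-2}$. Hence $(\mathbb Ef)^2\le r^{-2}\,\mathbb Ef^2$ by Cauchy–Schwarz, that is,

$$(1-r^{-2})\,\mathbb ET^p\le\operatorname{Var}f. \tag{10}$$

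Let $w=P\xi/Z$, with $w=0$ if $Z=0$, and let $d_i=\xi_i-\xi_i'$. Since $|w|\le1$ and $Pw=w$, we have, with $(e_i)$ the canonical basis,

$$w_i^2=\langle w,Pe_i\rangle^2\le P_{ii}\qquad\text{and}\qquad Z^{(i)}\ge\langle w,\xi^{(i)}\rangle=Z-w_id_i.$$

As $f$ is a convex nondecreasing function of $Z$, it follows that $f-f^{(i)}\le\frac p2T^{p/2-1}w_id_i$. We combine this with (9) and (10), and then apply Hölder's inequality with the weights $w_i^2$, whose sum is at most $1$:

$$(1-r^{-2})\,\mathbb ET^p\le\frac{p^2}4\,\mathbb E\sum_iw_i^2\,T^{p-2}d_i^2\le\frac{p^2}4\,\big(\mathbb ET^p\big)^{1-2/p}\Big(\mathbb E\sum_iw_i^2|d_i|^p\Big)^{2/p}.$$

The last expectation is at most $\sum_iP_{ii}\,\mathbb E|d_i|^p\le2^p\tau_pD$. Consequently

$$\mathbb ET^p\le p^p(1-r^{-2})^{-p/2}\,\tau_pD.$$

Finally, if $Z^2>\kappa D=r^4D$, then $Z\ge\sqrt D$ and $T\ge(1-1/r)Z$. Thus

$$(Z^2-\kappa D)_+\le(1-1/r)^{-p}\,D^{1-p/2}\,T^p,$$

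and taking expectations proves (i). $\square$

#### 3.1.2. Proof of (ii)

This is the classical Chernoff computation. Now put $r=\sqrt\kappa\,(1+\sqrt{2L})$ and $\lambda=(1-1/r)/2$. Since $Z^2$ is a $\chi^2$ variable with at most $D$ degrees of freedom,

$$\mathbb Ee^{\lambda Z^2}\le(1-2\lambda)^{-D/2}=r^{D/2}\le e^{(r-1)D/2}.$$

The inequality $x_+\le\lambda^{-1}e^{\lambda x}$ then gives

$$\mathbb E(Z^2-r^2D)_+\le\lambda^{-1}e^{-(r-1)^2D/2}\le\frac{2}{1-\kappa^{-1/2}}\,e^{-LD}.\qquad\square$$

### 3.2. Proof of Proposition 2.2

Any two real symmetric matrices $A$ and $B$ satisfy

$$\operatorname{tr}\big[(A-B)(e^A-e^B)\big]\le\tfrac12\operatorname{tr}\big[(A-B)^2(e^A+e^B)\big]. \tag{11}$$

For numbers, this is the trapezoid bound for the integral of the convex function $\exp$. For matrices, take orthonormal eigenbases $(x_j)$ of $A$ and $(y_l)$ of $B$, with eigenvalues $a_j$ and $b_l$. By cyclicity of the trace, both sides expand into terms of the form $\operatorname{tr}[g(A)h(B)]=\sum_{j,l}\langle x_j,y_l\rangle^2g(a_j)h(b_l)$. So (11) is the sum of the scalar inequalities for the pairs $(a_j,b_l)$, with weights $\langle x_j,y_l\rangle^2$.

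Let $\psi=(\psi_1,\dots,\psi_{N_n})^{\mathsf T}$ be a $\mu$-orthonormal basis of $\mathcal S_n$. The hypothesis, applied to $t=\sum_j\psi_j(x)\psi_j$ at the point $x$, gives $|\psi(x)|^2\le n\beta$. Define

$$M_i=\frac1n\psi(X_i)\psi(X_i)^{\mathsf T},\qquad G=\sum_iM_i,\qquad A=\frac{I-2G}{6\beta}.$$

Then $\mathbb EG=I$, and $M_i^2\preceq\beta M_i$ in the semidefinite order.

We now take $W=X=(X_1,\dots,X_n)$ and write $M_i'$ for the matrix built from $X_i'$. The matrix $\Delta_i=A-A^{(i)}=(M_i'-M_i)/(3\beta)$ changes sign under the $i$-th exchange. By (8), applied entrywise, and (11),

$$\mathbb E\operatorname{tr}\big[\Delta_ie^A\big]\le\tfrac14\,\mathbb E\operatorname{tr}\big[\Delta_i^2\big(e^A+e^{A^{(i)}}\big)\big]=\tfrac12\,\mathbb E\operatorname{tr}\big[\Delta_i^2e^A\big]. \tag{12}$$

Moreover $(M_i'-M_i)^2\preceq2(M_i')^2+2M_i^2\preceq2\beta(M_i'+M_i)$, so that

$$\sum_i\mathbb E[\Delta_i\mid X]=\frac{I-G}{3\beta},\qquad\frac12\sum_i\mathbb E[\Delta_i^2\mid X]\preceq\frac{I+G}{9\beta}.$$

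The first right-hand side minus the second equals $4A/3$. Since $e^A$ is positive definite and depends on $X$ only, summing (12) over $i$ yields $\mathbb E\operatorname{tr}[Ae^A]\le0$. The scalar inequality $e^a\le1+ae^a$, applied to the eigenvalues of $A$, then gives

$$\mathbb E\operatorname{tr}e^A\le N_n.$$

On $\Omega^c$ the Gram matrix $G$ has an eigenvalue smaller than $1/4$, and so $\operatorname{tr}e^A>e^{1/(12\beta)}$. Markov's inequality completes the proof. $\square$
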